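\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BK}{B_{\mathrm{KL}}}
\newcommand{\BV}{B_{\mathrm{Var}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Attainable Stopping-Time Tails in\\ Best-Arm Identification with Bounded Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lil-KLUCB theorem bounds one quantile of the number of samples needed to find the best of $n$ arms with rewards in $[0,1]$. We bound all higher quantiles, and we determine up to universal constants which bounds can hold together. A tail bound that is monotone in the difficulty of the instance is attainable if and only if it satisfies an explicit linear inequality. We prove this for bounds in terms of Chernoff information, starting at a gap-entropy time that improves on the lil-KLUCB bound, and for bounds in terms of unknown variances. As a consequence, covering all confidence levels at once costs a factor of order $\log n$ in the first case and of order $n$ in the second.
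\end{abstract}

\section{Stopping Times of Bandit Algorithms with Bounded Rewards}

This paper studies how long it can take to identify the best arm of a multi-armed bandit whose rewards lie in $[0,1]$, as ratings in a crowdsourcing contest do. Our starting point is the main theorem of T\'anczos, Nowak and Mankoff \cite{TNM}. With probability at least $1-2\delta$, their algorithm lil-KLUCB returns the best arm after a number of samples of order
\begin{equation}\label{eq:source}
\frac{\log\big((n-1)\delta^{-1}\log D^*(\mu_1,\tilde\mu)^{-1}\big)}{D^*(\mu_1,\tilde\mu)}
+\sum_{i\ge2}\frac{\log\big(\delta^{-1}\log D^*(\mu_i,\tilde\mu_i)^{-1}\big)}{D^*(\mu_i,\tilde\mu_i)} .
\end{equation}
Here $D^*$ is the Chernoff information, $\mu_1$ is the largest mean, $\tilde\mu_i\in(\mu_i,\mu_1)$ and $\tilde\mu=\max_i\tilde\mu_i$. Lu, Tao and Zhang \cite{LTZ} later removed the $\log n$ and adapted to the variances. For sub-Gaussian rewards, the iterated logarithms paid on every arm have recently been replaced by an entropy term \cite{AKL,YZZ}. Two issues remain.
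\begin{itemize}
\item[(i)] A bound at one confidence level says nothing about the remaining runs. Indeed, lil-KLUCB can run forever with positive probability \cite{BNZJ}. The remedies in \cite{BNZJ} give exponential tails but lose logarithmic factors.
\item[(ii)] We know of no published description of the tail bounds that are possible. For the related fixed-budget problem there is one \cite{KTH,KJH}, but it is asymptotic and is expressed through a max--min problem.
\end{itemize}

We address both. Let $p$ describe the difficulty of the instance, and let $h_i$ be the cost of resolving arm $i$. Let $p^{[i]}$ describe the easier instance in which no gap is smaller than that of arm $i$. For a monotone exponent $F_t$, we show that the number of samples $\tau$ can be made to satisfy
\[
\P(\tau>c_0t)\le\delta e^{-F_t(p)}
\qquad\text{precisely when}\qquad
\sum_{i\ge2}h_iF_t(p^{[i]})\lesssim t\ \text{ for all }p .
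\]
The bound holds at all times $t$ beyond an explicit starting time, and all constants are universal. When difficulty is measured by Chernoff information, the starting time is at most a constant times the sum in \eqref{eq:source}, so even $F_t=0$ improves the theorem of \cite{TNM}. The same criterion holds when difficulty is measured by unknown variances, although its consequences there are quite different.

Section~\ref{sec:main} states the results and compares them with earlier ones. Section~\ref{sec:conf} collects the confidence bounds we use. Sections~\ref{sec:kl} and~\ref{sec:var} analyze our two algorithms, and Section~\ref{sec:lower} proves that the criterion is necessary.

\section{Problem Statement and Main Results}\label{sec:main}

There are $n\ge2$ arms. All rewards are independent, and those of arm $i$ have a common law on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. We number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$; algorithms do not know this numbering. An algorithm is \emph{$\delta$-correct} if on every instance it returns a wrong arm with probability at most $\delta$. Its total number of samples is $\tau$. Throughout, $\delta\le1/4$, $L=\log(1/\delta)$, and $C$ is a universal constant that may change between occurrences.

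Let $\kl$ be the binary relative entropy and $D^*(x,y)=\min_z\max\{\kl(z,x),\kl(z,y)\}$. A \emph{Chernoff profile} is a nondecreasing vector $p=(D_2,\dots,D_n)$ with entries in $(0,1/8]$. The profile of an instance has $D_i=\min\{D^*(\mu_i,\mu_1),1/8\}$.\footnote{Some cap is also needed for the iterated logarithms in \eqref{eq:source} to make sense. We read \eqref{eq:source} with the same one.} We call $p'$ \emph{easier} than $p$ if $p'\ge p$ in every coordinate. The \emph{truncation} $p^{[i]}$ replaces each $D_j$ by $\max\{D_j,D_i\}$. Put
\[
h_i=\frac1{D_i},\qquad H=\sum_{i\ge2}h_i,\qquad H_s=\sum_{2^{s-1}<i\le2^s}h_i,\qquad \Ent=\sum_{s:H_s>0}\frac{H_s}{H}\log\frac H{H_s},
\]
\[
\BK=H(L+\Ent)+h_2\log\log h_2 .
\]

A function $F\ge0$ of the profile is \emph{monotone} if $F(p')\ge F(p)$ whenever $p'$ is easier than $p$. It is \emph{$t$-admissible} if it is monotone and
\begin{equation}\label{eq:adm}
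\sum_{i\ge2}h_i\,F(p^{[i]})\le t\qquad\text{for every profile }p .
\end{equation}
A family $(F_t)_{t>0}$ is \emph{admissible} if it is nondecreasing in $t$ and each $F_t$ is $t$-admissible.

Our first algorithm takes such a family as input. It works with the angles $\theta_i=\arcsin\sqrt{\mu_i}$, each estimated by applying $\arcsin\sqrt{\cdot}$ to the mean of fresh samples. It maintains a profile $u$, intended as an upper bound on $p$. For $m$ a power of two, let $\kappa_m=\max\{2,m/4\}$. Let $u[m,g]$ be $u$ with $u_i$ replaced by $\min\{u_i,8g^2\}$ for all $i\le\kappa_m$. The parameters $a$ and $A$ are large universal constants, chosen in that order, and $\Lambda=3\log(a/\delta)$. The subroutine Pivot is given in Section~\ref{sec:conf}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\underline{\bf KL-Halving}

\smallskip
For each \emph{epoch} $k=1,2,\dots$, set $T=2^k$, $F=F_{T/A}$, $S=\{1,\dots,n\}$ and $u=(1/8,\dots,1/8)$.

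For each \emph{stage} $m=2^{\lceil\log_2n\rceil},\dots,4,2$, set $N=\lceil T/(4m^2)\rceil$ and repeat the following \emph{step}.
\begin{enumerate}
\item Charge $mN$. If the charges of the epoch now exceed $T$, abandon the epoch.
\item Set $y=mN/T$ and $\ell=\Lambda+2\log(1/y)+2\cdot\1_{\{m=2\}}\log k$. Let $g$ be the largest number with
\begin{equation}\label{eq:g}
Ng^2\le9\big(\ell+F(u[m,g])\big).
\end{equation}
\item Let $\tilde\theta$ estimate the angle of the arm Pivot$(S,N)$ from $mN$ samples. For $i\in S$, let $\hat\theta_i$ estimate $\theta_i$ from $N$ samples. Let $q$ be the $(m/2+1)$-th largest $\hat\theta_i$.
\item If $\tilde\theta-q>g$, keep in $S$ the $m/2$ arms with the largest $\hat\theta_i$ and end the stage. Otherwise replace $u$ by $u[m,g]$ and double $N$.
\end{enumerate}
When stage $2$ ends, {\bf output} the remaining arm.}}
\end{center}
The largest solution of \eqref{eq:g} exists because the right side is positive, bounded and nondecreasing in $g$.

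\begin{theorem}\label{thm:kl}
For every admissible family on Chernoff profiles, KL-Halving is $\delta$-correct. There is a universal constant $c_0$ such that, on every instance, $\E\tau\le c_0\BK$ and
\[
\P(\tau>c_0t)\le\delta e^{-F_t(p)}\qquad\text{for all }t\ge\BK .
\]
\end{theorem}

Chernoff information detects a small variance only through a mean near $0$ or $1$. We therefore use a second measure of difficulty. A \emph{variance profile} $p$ consists of gaps $0<\Delta_1=\Delta_2\le\dots\le\Delta_n\le1/16$ and variances $\sigma_i^2\in[0,1/4]$. For an instance, $\Delta_i=\min\{\mu_1-\mu_i,1/16\}$ when $i\ge2$. With $\eps_r=2^{-r}$, we now put
\[
h_i(\eps)=\frac{\max\{\sigma_i^2,\eps\}}{\eps^2},\qquad h_i=h_i(\Delta_i),\qquad H=\sum_{i\ge1}h_i,\qquad
W_r(p)=\sum_{i:\Delta_i<\eps_r}h_i(\eps_r)\quad(r\ge4),
\]
and $\BV=H(L+\log\log H)$. Thus $W_r$ is the work needed at resolution $\eps_r$. We call $p'$ \emph{easier} than $p$ if $W_r(p')\le W_r(p)$ for all $r$. The truncation $p^{[i]}$ replaces each $\Delta_j$ by $\max\{\Delta_j,\Delta_i\}$. Monotonicity and admissibility are defined as before.

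\begin{theorem}\label{thm:var}
For every admissible family on variance profiles, the algorithm Var-Elimination of Section~\ref{sec:var}, which does not know the variances, is $\delta$-correct. There is a universal constant $c_0$ such that, on every instance, $\E\tau\le c_0\BV$ and
\[
\P(\tau>c_0t)\le\delta e^{-F_t(p)}\qquad\text{for all }t\ge\BV .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $F$ be a monotone function on profiles of either kind. Suppose a $\delta$-correct algorithm has $\P(\tau>t)\le\delta e^{-F(p)}$ on every instance with $F(p)>0$. Then $F$ is $220t$-admissible.
\end{theorem}

So, beyond their starting times, our algorithms can match any monotone tail guarantee of any algorithm, up to a constant dilation of time. The next result, proved in Appendix~\ref{app:main}, works this out for guarantees stated in terms of $H$.

\begin{corollary}\label{cor:price}
Let $(B,J)=(\BK,\lfloor\log_2n\rfloor)$ for Chernoff profiles and $(B,J)=(\BV,n-1)$ for variance profiles. Let $1\le\varphi_1\le\varphi_2\le\cdots$ and $\delta_j=\delta^{2^j}$. Consider the guarantee
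\begin{equation}\label{eq:levels}
\P\Big(\tau>c\big(B+\varphi_jH\log\delta_j^{-1}\big)\Big)\le\delta_j\qquad\text{for all instances and all }j\ge1 .
\end{equation}
If $\sum_{j\le J}1/\varphi_j\le1$, a $\delta$-correct algorithm satisfies \eqref{eq:levels} with a universal $c$. Conversely, if for a given $c$ and every $\delta$ some $\delta$-correct algorithm satisfies \eqref{eq:levels}, then $\sum_{j\le J}1/\varphi_j\le Cc$.
\end{corollary}

The best constant sequence $\varphi$ therefore has order $\log n$ for Chernoff information and order $n$ for variances. The loss can be postponed to extreme quantiles, for example by taking $\varphi_j=4\min\{j^2,J\}$.

\begin{remark}
The characterization covers monotone guarantees only, and only beyond the starting times. Our constants are large, and we do not study the cost of the computations involving $F_t$.
\end{remark}

\subsection{Comparison with previous work}

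We first compare starting times. Appendix~\ref{app:main} shows that
\begin{equation}\label{eq:compare}
\BK\le C\sum_{i\ge2}D_i^{-1}\big(L+\log\log D_i^{-1}\big).
\end{equation}
Since $D^*(\mu_i,\tilde\mu_i)\le D^*(\mu_i,\mu_1)$, this is at most a constant times the sum in \eqref{eq:source}. The appendix also shows that $\BK$ is at most a constant times the gap-entropy bound of \cite{AKL,YZZ}, which uses squared gaps. That bound is instance-optimal for Gaussian arms, up to its two-arm term.

The bound of \cite{LTZ} is $\sum_ih_i(L+\log\log\Delta_i^{-1})$ for variance profiles. It can be smaller than $\BV$ in the iterated logarithm, so the gain in Theorem~\ref{thm:var} lies in the tail. Alternating the two algorithms, each run with $\delta/2$, retains both guarantees.

The closest work on tails is that of Balagopalan, Nguyen, Zhao and Jun \cite{BNZJ}. Their bounds have the form $\exp(-t/(\kappa\operatorname{polylog}t))$, and both $\kappa$ and the starting time carry further logarithmic factors. They obtain them for a halving algorithm, FC-DSH, and for a general boosting scheme.

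Table~\ref{tab:ex} compares the guarantees on an example from \cite{TNM}, in which $D_i\asymp i/n$. We use $F_t(p)=t\min_iD_i/(i\log n)$, which is admissible because $h_iF_t(p^{[i]})\le t/(i\log n)$. Its order is the best possible on this instance, since \eqref{eq:adm} and monotonicity force $F_t(p)\le t/H$.

\begin{table}[h]
\centering
\caption{Orders of the guarantees for $\mu_i=1-(i-1)/n$ and fixed $\delta$.}\label{tab:ex}
\begin{tabular}{lcc}
\toprule
& samples at level $\delta$ & further samples to reach level $\delta e^{-x}$\\
\midrule
lil-KLUCB \cite{TNM} & $n\log n\log\log n$ & no guarantee\\
FC-DSH \cite{BNZJ} & $n^2$, up to logarithms & $xn^2$, up to logarithms\\
Theorem~\ref{thm:kl} & $n\log n\log\log n$ & $xn\log n$\\
\bottomrule
\end{tabular}
\end{table}

In the fixed-budget problem, a sum of the form \eqref{eq:adm} with $F\propto1/H$ appears in the lower bound of Carpentier and Locatelli \cite{CL}, where it produces a factor $\log n$. Our proof of Theorem~\ref{thm:lower} adapts their construction. Komiyama, Jang and Honda \cite{KJH} use the terms of that sum as sampling weights. They also show that the game value of \cite{KTH} gives the best asymptotic error exponent within a factor of two, for any complexity measure. The new point here is that the explicit condition \eqref{eq:adm} is sufficient for every monotone target, at finite times and with unknown variances.

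Several ingredients are borrowed. Halving is from \cite{KKS}. Epochs with growing budgets, and error allowances tied to a step's share of the budget, are from \cite{CLQ}. Summing errors over epochs according to the number of unresolved arms parallels \cite{AKL}. Checking a candidate on fresh samples follows \cite{Kar}.

\section{Confidence Bounds for Bounded Rewards}\label{sec:conf}

Write $\gamma_i=\theta_1-\theta_i$.

\begin{lemma}\label{lem:angle}
If $\hat\theta$ estimates $\theta_i$ from $N$ samples, then each of the events $\hat\theta\ge\theta_i+\eps$ and $\hat\theta\le\theta_i-\eps$ has probability at most $e^{-N\eps^2}$. Moreover $\min\{\gamma_i^2/2,1/8\}\le D_i\le2\gamma_i^2$.
\end{lemma}
\begin{proof}
If the angles of $x$ and $y$ differ by $\gamma$, then $\cos\gamma=\sqrt{xy}+\sqrt{(1-x)(1-y)}$. As in \cite[Section 2.1]{TNM},
\[
\min_z\{\kl(z,x)+\kl(z,y)\}=-2\log\cos\gamma\ge\gamma^2 .
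\]
Taking $z=x$ gives $\kl(x,y)\ge\gamma^2$, so the first claim follows from the Chernoff--Hoeffding bound. The identity also gives $-\log\cos\gamma\le D^*(x,y)\le-2\log\cos\gamma$. For $\gamma\le\pi/4$ the right side is at most $\tan^2\gamma\le2\gamma^2$. For larger $\gamma$ we have $2\gamma^2>1/8$.
\end{proof}

The routine Pivot$(S,N)$ is median elimination \cite{EMM} with a fixed budget, as in \cite{ZSSJ}. In round $j=0,1,\dots$ it samples each remaining arm $\lceil64(j+3)(16/9)^jN\rceil$ times and keeps the better half, rounded up. It returns the last arm left. If $|S|\le m$, it uses at most $CmN$ samples.

\begin{lemma}\label{lem:pivot}
If $N\eps^2\ge1$, the pivot has angle below $\max_{i\in S}\theta_i-\eps$ with probability at most $e^{-N\eps^2}$.
\end{lemma}
\begin{proof}
The numbers $\eta_j=(\eps/4)(3/4)^j$ sum to $\eps$. Suppose the largest remaining angle falls by more than $\eta_j$ in round $j$. Then either it was underestimated by at least $\eta_j/2$, or every kept arm was overestimated by at least $\eta_j/2$. By Lemma~\ref{lem:angle} and Markov's inequality, this has probability at most $3e^{-(j+3)N\eps^2}$. The sum over $j$ is at most $e^{-N\eps^2}$.
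\end{proof}

For unknown variances we sample in pairs. Given $N$ pairs $(Y,Y')$ from arm $i$, let $\hat\mu$ be the mean of the $2N$ rewards and $\hat\sigma^2$ the mean of the values $(Y-Y')^2/2$. These estimates are \emph{$\eta$-accurate} if
\[
|\hat\mu-\mu_i|\le\eta\qquad\text{and}\qquad|\hat\sigma^2-\sigma_i^2|\le\tfrac12\max\{\sigma_i^2,\eta\}.
\]
They then remain accurate for larger $\eta$, and
\begin{equation}\label{eq:ratio}
\tfrac12h_i(\eta)\le\max\{\hat\sigma^2,\eta\}/\eta^2\le\tfrac32h_i(\eta).
\end{equation}
The \emph{radius} at exponent $z$ is $\rho=\max\{\sqrt{z\hat\sigma^2/N},\,z/N\}$. It solves $z\max\{\hat\sigma^2,\rho\}/\rho^2=N$.

\begin{lemma}\label{lem:radius}
(i) The estimates fail to be $\eta$-accurate with probability at most $4\exp(-N/(5h_i(\eta)))$.

(ii) Suppose they are $\eta$-accurate. If $N\le zh_i(\eta)/2$ then $\rho\ge\eta$. If $N\ge2zh_i(\eta)$ then $\rho\le\eta$.
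\end{lemma}
\begin{proof}
Let $v=\max\{\sigma_i^2,\eta\}$. The variable $(Y-Y')^2/2$ lies in $[0,1/2]$, with mean $\sigma_i^2$ and variance at most $\sigma_i^2/2$. Bernstein's inequality bounds the two failure probabilities by $2e^{-3N\eta^2/(4v)}$ and $2e^{-3Nv/14}$. Since $v\ge\eta^2/v$, part (i) follows. Part (ii) follows from \eqref{eq:ratio}, because $\max\{\hat\sigma^2,\eta\}/\eta^2$ is strictly decreasing in $\eta$.
\end{proof}

\section{Analysis of KL-Halving}\label{sec:kl}

The share $y$ of a step is fixed before its samples are drawn, and the shares of the executed steps of an epoch sum to at most one. We use the following consequence repeatedly.
\begin{quote}
$(*)$ If at each step an event has conditional probability at most $\alpha y$, then it occurs during the epoch with probability at most $\alpha$.
\end{quote}
Correctness is Proposition~\ref{prop:correct} in Appendix~\ref{app:kl}, which fixes $a$ independently of $A$. Here we bound the running time.

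\begin{proposition}\label{prop:epoch}
If $t=2^k/A\ge\BK$, then epoch $k$ outputs arm $1$ with probability at least $1-\delta e^{-F_t(p)}$.
\end{proposition}
\begin{proof}
Let $x=F_t(p)$. In a given step put $\eps=\sqrt{(\ell+x)/N}$. Call a step with $1\in S$ \emph{good} if
\begin{itemize}
\item the angle of the pivot is at least $\theta_1-\eps$ and is within $\eps$ of $\tilde\theta$;
\item $\hat\theta_1\ge\theta_1-\eps$;
\item fewer than $m/4$ arms of $S$ have $\hat\theta_i>\theta_i+\eps$.
\end{itemize}
By Lemmas~\ref{lem:angle} and~\ref{lem:pivot} and Markov's inequality, this fails with conditional probability at most $8e^{-\ell-x}\le\delta e^{-x}y$. By $(*)$, it suffices to show that the epoch outputs arm $1$ when no such failure occurs.

\medskip\noindent{\bf Arm $1$ stays in $S$, and $u\ge p$.}
Both hold initially. Assume they hold before a good step, and let $\hat g=\tilde\theta-q$. Among the $m/2+1$ arms with the largest estimates, more than $m/4+1$ have $\theta_i\ge q-\eps$. Hence $\theta_{\kappa_m}\ge q-\eps$, and
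\begin{equation}\label{eq:spread}
\gamma_{\kappa_m}\le\hat g+3\eps .
\end{equation}
If $\hat g\le3\eps$, then $D_{\kappa_m}\le2\gamma_{\kappa_m}^2\le8(3\eps)^2$. In that case $u[m,3\eps]\ge p$, so $F(u[m,3\eps])\ge x$ and $3\eps$ solves \eqref{eq:g}. We have shown that
\[
\hat g\le3\eps\quad\Longrightarrow\quad g\ge3\eps .
\]
If the step halves $S$, then $\hat g>g$, and therefore $\hat g>3\eps$. Thus $\hat\theta_1\ge\tilde\theta-2\eps>q$, and arm $1$ is kept. Otherwise $\hat g\le g$, and therefore $g\ge3\eps$. Then \eqref{eq:spread} gives $D_{\kappa_m}\le8g^2$, so $u[m,g]\ge p$.

\medskip\noindent{\bf The epoch is not abandoned.}
We bound all charges, including one that might cause abandonment. The first steps of the stages are charged at most $T/4+4n$ together. In a stage with several charged steps, let $b_m$ be the charge of the last step but one, and let $u^m$ be the profile after that step. The whole stage is charged at most $4b_m$. In that step $8g^2\ge u^m_{\kappa_m}\ge D_{\kappa_m}$, so \eqref{eq:g} gives
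\begin{equation}\label{eq:bm}
b_m\le72\,m\,h_{\kappa_m}\ell+72\,m\,F(u^m)/u^m_{\kappa_m}.
\end{equation}

We start with the second term. Let $v$ be the value of $u$ after all updates at stages $m\ge8$. For $m\ge8$, the coordinates of $u^m$ up to index $m/4$ are equal. Later updates leading to $v$ only lower coordinates up to index $m/8$. Hence $v_i=u^m_{\kappa_m}$ and $v^{[i]}=u^m$ for $m/8<i\le m/4$. Applying \eqref{eq:adm} to $v$, and separately to $u^2$ and $u^4$, gives
\[
\sum_m mF(u^m)/u^m_{\kappa_m}\le(8+2+4)t=14t .
\]

For the first term let $s=\log_2\kappa_m$. Then $mh_{\kappa_m}\le\min\{m,8\}H_s$. Each $s\ge2$ comes from at most one stage, and $s=1$ comes from $m\in\{2,4,8\}$. Either $b_m\le tH_s/H$, or $\log(1/y)\le\log A+\log(H/H_s)$. Using \eqref{eq:bm} in the second case, we obtain
\[
\sum_mb_m\le C\big(t+H(\Lambda+\log A+\Ent)+h_2\log k\big).
\]
For $t\ge h\ge8$ we have $k=\log_2(At)\le(At/h)\log_2h$. It follows that
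\begin{equation}\label{eq:logk}
h\log k\le(3+\log A)t\qquad\text{whenever }h\ge8\text{ and }t\ge h\max\{1,\log\log h\}.
\end{equation}
Apply this with $h=h_2$. Since $t\ge\BK\ge n$, the total charge is at most $T/4+C(1+\log A)t$. For large $A$ this is less than $T=At$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Epochs $1,\dots,k$ use at most $C2^k$ samples. Given $t\ge\BK$, choose $k$ with $t\le2^k/A<2t$. Proposition~\ref{prop:epoch} and monotonicity of $F_t$ in $t$ give the tail bound. Once $2^k\ge A\BK$, the epochs fail independently with probability at most $1/4$, while their budgets double. This gives the bound on $\E\tau$.
\end{proof}

\section{Unknown Variances}\label{sec:var}

Arms now have different costs, so halving their number need not reduce the work. We instead move through the resolutions $\eps_r$ and estimate the $W_r$ along the way. Condition \eqref{eq:adm} pays for each arm only once, so samples must be reused between resolutions. We also cannot afford a union bound over the arms.

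We therefore group arms with similar estimates into cells. A small cell is cheap to sample further, and a large cell has a majority of accurate members. Again $a$ and $A$ are large universal constants, chosen in that order.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\underline{\bf Var-Elimination}

\smallskip
For each epoch $k=1,2,\dots$, set $T=2^k$, $F=F_{T/A}$, $b=T/(256k^3)$, $\beta=0$ and $U=-\infty$. All arms are active, with $N_i=1$. The estimates and radius of arm $i$ always use its first $N_i$ pairs from this epoch. Abandon the epoch as soon as $\sum_iN_i$ would exceed $T$, or no arm is active.

\smallskip
For each \emph{level} $r=1,2,\dots$, with $\eps=\eps_r$:
\begin{enumerate}
\item Set $x_r=\sup\{F(p'):W_s(p')\ge w_s\text{ for }4\le s\le r-5\}$, with $\sup\emptyset=0$. Use the exponent $z=a(\log(k/\delta)+x_r)$.
\item For $N=1,2,4,\dots,T$, treat the active arms with $N_i=N$ as follows.
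\begin{itemize}
\item[(a)] Discard those with $\hat\mu_i+2\max\{\rho_i,\eps\}<\beta$.
\item[(b)] Double $N_i$ for the remaining ones with $\rho_i>\eps$.
\item[(c)] Label each of the others by $j_i=\min\{4,\lfloor(\hat\mu_i-\beta)/\eps\rfloor\}$ and by the least power of two $\hat h_i\ge\max\{\hat\sigma_i^2,\eps\}/\eps^2$. Arms with equal labels form a \emph{cell}. Double $N_i$ throughout each cell with fewer than $b/N$ arms.
\end{itemize}
\item Set $U\leftarrow\max\{U,\beta-\eps\}$. If just one arm is active, draw $64T$ fresh pairs from it. {\bf Output} it if these give $\hat\mu-\rho>U$, and otherwise abandon the epoch.
\item Set $\beta\leftarrow\beta+(\max_ij_i-1)\eps$ and $w_{r-4}=\sum_i\hat h_i/1536$, where $i$ ranges over the active arms.
\end{enumerate}}}
\end{center}

The estimates $w_s$ are correct only up to a constant factor and a shift of resolution, whereas $F$ may be discontinuous. The next lemma, proved in Appendix~\ref{app:var}, shows that admissibility survives such errors. Let $K=6144$.

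\begin{lemma}\label{lem:stable}
Let $F$ be $t$-admissible and let $p$ be a variance profile. Define
\[
\Phi(g)=\sup\big\{F(p'):W_s(p')\ge W_{s+4}(p)/K\text{ for all }s\ge4\text{ with }\eps_s\ge32g\big\}.
\]
Then $\sum_{i\ge1}h_i(g_i)\Phi(g_i)\le Ct$ for any numbers $g_i\ge\Delta_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Fix an epoch and a number $z'>0$. For dyadic $N$, define $e_{i,N}$ by $h_i(e_{i,N})=2N/z'$. Call $(i,N)$ \emph{regular} if the estimates from the first $N$ pairs of arm $i$ are $e_{i,N}$-accurate. By Lemma~\ref{lem:radius}, this fails with probability at most $4e^{-z'/10}$. When it holds and $z\ge z'$,
\begin{equation}\label{eq:regular}
|\hat\mu_i-\mu_i|\le e_{i,N}\le\rho_i .
\end{equation}
The same applies to the fresh sample in step 3. An arm is \emph{always regular} if it is regular for all dyadic $N\le T$.

\medskip\noindent{\bf Correctness.}
Take $z'=a\log(k/\delta)$. If arm $1$ is always regular and is discarded, then $\mu_1<\beta-\eps$ at that moment. So $U>\mu_1$ in any later check, and no arm passes that check with a regular sample. The epoch thus errs with probability at most $4(k+2)(\delta/k)^{a/10}$. For large $a$, these probabilities sum to at most $\delta$.

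\medskip\noindent{\bf A good event.}
Now let $t=T/A\ge\BV$, $x=F_t(p)$ and $z'=a(\log(k/\delta)+x)$. Let $R$ be the first level with $\eps_R\le\Delta_2/16$. Then $\eps_R>\Delta_2/32$, and $R\le k$ provided $A\ge32$.

Call $(i,N)$ \emph{misleading} if its estimates are not $\max\{e_{i,N},\Delta_i/32\}$-accurate. Let $\Psi$ be the sum of $N$ over the misleading $(i,N)$ with $N\le T$. Since $h_i(\Delta_i/32)\le1024h_i$, Lemma~\ref{lem:radius} gives
\[
N\,\P\big((i,N)\text{ is misleading}\big)\le4Ne^{-z'/20}e^{-N/(10240h_i)}\le Ch_ie^{-z'/20}.
\]
Thus $\E\Psi\le CkTe^{-z'/20}$. Consider the event that
\begin{itemize}
\item $\Psi<b/2$;
\item arm $1$ is always regular, and the sample in step 3, if drawn, is regular;
\item for each $4\le r\le R$, always regular arms contribute at least half of $W_r(p)$.
\end{itemize}
By Markov's inequality and a union bound, it fails with probability at most $Ck^4e^{-z'/20}$. This is at most $\delta e^{-x}$ for large $a$. We show that on this event the epoch outputs arm $1$.

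\medskip\noindent{\bf An invariant.}
We claim that whenever a level $r$ begins,
\begin{equation}\label{eq:inv}
r\le R,\qquad\mu_1-6\eps_r\le\beta\le\mu_1,\qquad W_{s+4}(p)/K\le w_s\le W_s(p)\quad(4\le s\le r-5).
\end{equation}
This holds for $r=1$. Suppose it holds up to level $r$. Then $p$ is among the profiles in each supremum so far, so $z\ge z'$ at all these levels. By \eqref{eq:regular}, no always regular arm with $\mu_1-\mu_i\le\eps_r$ is discarded at them. In particular, arm $1$ stays active.

Suppose step 2 of level $r$ is completed, and write $\eps=\eps_r$. Every active arm then lies in a cell that was not doubled. As $\Psi<b/2$, more than half of each such cell is not misleading. Call these arms \emph{reliable}.

A reliable arm is $\eta$-accurate for $\eta=\max\{\eps,\Delta_i/32\}$. Indeed, either $e_{i,N_i}\le\Delta_i/32$, or the arm is regular and $e_{i,N_i}\le\rho_i\le\eps$. For $i=1$ we have $\eta=\eps$, because $r\le R$. For $i\ne1$, the inequality $\hat\mu_i\ge\beta-2\eps\ge\mu_1-8\eps$ gives $\Delta_i\le9\eta$, which again forces $\eta=\eps$. Hence every reliable arm is $\eps$-accurate and satisfies $h_i(\eps)/2\le\hat h_i\le3h_i(\eps)$. Those other than arm $1$ have $\Delta_i\le9\eps$.

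Suppose at least two arms are active. Then at least two are reliable, so $\Delta_1=\Delta_2\le9\eps$ and $r<R$. A cell with the largest label $j$ contains a reliable arm, so the new $\beta$ is at most $\mu_1$. The label of arm $1$ shows that the new $\beta$ is at least
\[
\min\{\beta+3\eps,\hat\mu_1-2\eps\}\ge\mu_1-6\eps_{r+1}.
\]
Finally, for $r\ge8$,
\[
\frac{W_r(p)}4\le\sum_{i\text{ active}}\hat h_i\le6\sum_{i\text{ reliable}}h_i(\eps)\le1536\,W_{r-4}(p).
\]
The first inequality uses the always regular arms, and the last uses $h_i(\eps)\le256h_i(16\eps)$. This proves \eqref{eq:inv} at level $r+1$.

\medskip\noindent{\bf The budget suffices.}
Classify each arm by its last doubling, including one that might cause abandonment. Arms never doubled contribute at most $n$ to $\sum_iN_i$.

Cells occur only at levels $r\le k$, since $\rho_i\le\eps_r$ requires $N_i\ge2^r$. There are $k+1$ sizes $N$ and at most $7(k+1)$ labels, hence at most $28k^3$ cells. Arms last doubled under (c) therefore contribute at most $56k^3b<T/4$. Arms last doubled under (b) while misleading contribute at most $2\Psi<T/4$.

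Suppose arm $i$ is doubled under (b) from a size $N$ at which it is not misleading. We claim that $N<2zh_i(\eta)$, where $\eta=\max\{\eps_r,\Delta_i/32\}$. Otherwise $e_{i,N}\le\eta$, so the arm is $\eta$-accurate, and $\rho_i\le\eta$ by Lemma~\ref{lem:radius}. As $\rho_i>\eps_r$, this forces $\eta=\Delta_i/32>\eps_r$ and $i\ne1$. Then
\[
\hat\mu_i+2\rho_i\le\mu_1-29\eta<\beta,
\]
so the arm would have been discarded under (a). This proves the claim.

For such an arm put $g_i=\max\{\eps_r,\Delta_i\}$, with $r$ the level of its last doubling. Then $h_i(\eta)\le1024h_i(g_i)\le1024h_i$, and $x_r\le\Phi(g_i)$ by \eqref{eq:inv}. Lemma~\ref{lem:stable}, followed by \eqref{eq:logk} with $h=H$, gives
\[
\sum_iN_i\le T/2+C\big(H\log(k/\delta)+t\big)\le T/2+C(1+\log A)t .
\]
This is less than $T$ for large $A$.

\medskip\noindent{\bf The final check.}
It follows that arm $1$ is the only active arm at some level $r\le R$, and then $U\le\mu_1-\eps_r$. By \eqref{eq:ratio} we have $T\ge N_1\ge zh_1(\eps_r)/2$, so $64T\ge2zh_1(\eps_r/4)$. The fresh sample is regular. It is therefore $(\eps_r/4)$-accurate and has radius at most $\eps_r/4$, so arm $1$ is output.

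An epoch uses at most $130T$ samples. The bounds on $\tau$ now follow as in the proof of Theorem~\ref{thm:kl}.
\end{proof}

\section{Necessity of the Criterion}\label{sec:lower}

Write $\log_+=\max\{\log,0\}$.

\begin{lemma}\label{lem:lower}
For every profile $p$ of either kind there are instances $\nu^2,\dots,\nu^n$ with the following properties. The profile of $\nu^i$ is easier than $p^{[i]}$, and its value of $H$ is no larger. For all $\delta\le1/4$ and $t>0$, every $\delta$-correct algorithm satisfies
\[
\sum_{i\ge2}h_i\log_+\frac1{4\P_{\nu^i}(\tau>t)}\le220\,t .
\]
\end{lemma}
\begin{proof}
We construct laws $\lambda=(\lambda_1,\dots,\lambda_n)$ with arms $1$ and $2$ tied, and obtain $\nu^i$ by raising arm $i$.

For a Chernoff profile, let $g_j=\sqrt{2D_j}\le1/2$. Use Bernoulli arms with angle $\pi/4$ for $j\le2$ and $\pi/4-g_j$ for $j\ge3$. Raise arm $i$ to angle $\pi/4+g_i$. Arm $1$ then has angular gap $g_i$, and each arm $j\notin\{1,i\}$ has angular gap at least $\max\{g_i,g_j\}$. Lemma~\ref{lem:angle} gives the comparison with $p^{[i]}$. The inequality $\kl(x,y)\le(x-y)^2/(y(1-y))$ gives
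\[
\mathrm{KL}(\lambda_i,\nu^i_i)\le16g_i^2/\cos^2(1)\le110/h_i .
\]

For a variance profile, let $v_j=\max\{\sigma_j^2/4,\Delta_j\}\le1/16$. Let $m_j=1/2$ for $j\le2$ and $m_j=1/2-\Delta_j$ for $j\ge3$. The law $\lambda_j$ puts mass $8v_j$ on each of $m_j\pm1/4$ and the rest on $m_j$, so its variance is $v_j$. Raise the mean of arm $i$ to $1/2+\Delta_i$ by moving mass $\xi\le4\Delta_i$ from its lowest to its highest atom. This does not increase its variance. In $\nu^i$, each arm $j$ has profile gap at least $\max\{\Delta_i,\Delta_j\}$ and variance at most $\max\{\sigma_j^2,\Delta_j\}$. This gives the comparison with $p^{[i]}$. Moreover
\[
\mathrm{KL}(\lambda_i,\nu^i_i)=-8v_i\log\Big(1-\frac{\xi^2}{64v_i^2}\Big)\le\frac{8\Delta_i^2}{3v_i}\le\frac{11}{h_i}.
\]

In both cases, a change that is arbitrarily small in total variation makes either arm $1$ or arm $2$ uniquely best. So, under $\lambda$, the algorithm outputs arm $1$ by time $t$ with probability at most $\delta$. The same bound holds for outputting an arm other than $1$. Hence $\P_\lambda(\tau>t)\ge1/2$.

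Let $T_i$ count the samples of arm $i$ up to time $t$. The chain rule and data processing for relative entropy \cite[Lemma 1]{KCG} give
\[
\E_\lambda[T_i]\,\mathrm{KL}(\lambda_i,\nu^i_i)\ge\kl\big(\P_\lambda(\tau>t),\P_{\nu^i}(\tau>t)\big)\ge\frac12\log_+\frac1{4\P_{\nu^i}(\tau>t)} .
\]
The last step uses $\kl(x,y)\ge x\log(1/y)-\log2$. Multiply by $2h_i$ and sum, using $\sum_iT_i\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $F(p^{[i]})>0$, monotonicity and the assumed guarantee give $4\P_{\nu^i}(\tau>t)\le e^{-F(p^{[i]})}$. Now apply Lemma~\ref{lem:lower}.
\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\noindent{\bf Comparison of starting times.}
Let $s(i)=\lceil\log_2i\rceil$. By Gibbs' inequality, $H\Ent$ is the minimum of $\sum_ih_i\log(1/w_{s(i)})$ over weights $w_s\ge0$ with $\sum_sw_s\le1$. In particular, $\BK$ is nondecreasing in each $h_i$.

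Partition $\{2,\dots,n\}$ into intervals $G_j$ on which $h_i$ varies by a factor of at most $4$. Let $b_j=\max G_j$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. The weights
\[
w_s=\sum_{j:\,2^s<2b_j}\frac{\pi_j2^s}{4b_j}
\]
sum to at most one, and $w_{s(i)}\ge\pi_ji/(4b_j)$ for $i\in G_j$. The average of $\log(b_j/i)$ over $G_j$ is at most one. Therefore
\[
H\Ent\le\sum_j\sum_{i\in G_j}h_i\big(\log(1/\pi_j)+6\big).
\]
The choice $G_j=\{i:4^j\le h_i<4^{j+1}\}$ and $\pi_j=1/(2j^2)$ proves \eqref{eq:compare}.

To compare with \cite{AKL,YZZ}, first increase $h_i$ to $8(\mu_1-\mu_i)^{-2}$. This is an increase by Lemma~\ref{lem:angle}, since $\gamma_i\ge\mu_1-\mu_i$. Then group the gaps dyadically and let $\pi_j$ be the share of $G_j$ in the new sum. The entropy of $(\pi_j)$ is their gap entropy.

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For $x>0$, the function $x\1_{\{xH\le t\}}$ satisfies \eqref{eq:adm}. Indeed, if $i_0$ is the first index with a nonzero term, then the sum is at most $x\sum_{i\ge i_0}h_i\le xH(p^{[i_0]})\le t$.

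The function $t/(JH)$ satisfies \eqref{eq:adm} with $Ct$ in place of $t$. This is because $h_i/H(p^{[i]})$ is at most $1/(i-1)$ for Chernoff profiles and at most $1$ for variance profiles. If $\sum_{j\le J}1/\varphi_j\le1$, it follows that
\[
F_t=\max\Big\{\frac t{JH},\ \max_{j\le J}\,2^jL\,\1_{\{2^jLH\le t/\varphi_j\}}\Big\}
\]
satisfies \eqref{eq:adm} with $Ct$. It is monotone on Chernoff profiles. On variance profiles we make it monotone by replacing $H$ with $n+\sum_rW_r$, which lies between $H/64$ and $3H$. Apply Theorem~\ref{thm:kl} or~\ref{thm:var} to the family $(F_{t/C})$. The second term of the maximum gives \eqref{eq:levels} for $j\le J$. The first gives it for $j>J$, since then $\varphi_j\ge J$.

For the converse, take $Q$ large and put $Q_j=Q/(2^j\varphi_j)$. We choose a profile with $J$ blocks of arms.
\begin{itemize}
\item In the Chernoff case, block $j$ consists of the arms $2^{j-1}<i\le2^j$, with $h_i=Q_j/2^{j-1}$. Any remaining arms have $h_i=8$.
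\item In the variance case, block $j$ is arm $j+1$, with gap $Q^{-2/3}2^j\sqrt{\varphi_j}$ and variance $Q^{-1/3}2^j$. Arm $1$ has the same parameters as arm $2$. For large $Q$, every variance exceeds every gap.
\end{itemize}
In both cases the $h_i$ in block $j$ sum to $Q_j$. After truncation at an arm of block $j$, the arms up to the end of that block contribute at most $2Q_j$ to $H$. Later blocks contribute at most $Q_j$, and any remaining arms at most $8n\le Q_j$. So the instances $\nu^i$ of Lemma~\ref{lem:lower} have $H\le4Q_j$ for $i$ in block $j$.

For small enough $\delta$, these finitely many instances also have $B\le2HL$. With $t=8cQL$, guarantee \eqref{eq:levels} then gives $\P_{\nu^i}(\tau>t)\le\delta_j$. Lemma~\ref{lem:lower} yields $\sum_{j\le J}Q_j2^{j-1}L\le220t$, that is, $\sum_{j\le J}1/\varphi_j\le3520c$.
\end{proof}

\section{Proofs for Section~\ref{sec:kl}}\label{app:kl}

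\begin{proposition}\label{prop:correct}
There is a universal $a\ge1$ for which KL-Halving is $\delta$-correct, whatever $A$ and the admissible family are.
\end{proposition}
\begin{proof}
Let $P_k$ be the probability that epoch $k$, if run, outputs a wrong arm. Let $\eta=e^{-\Lambda}\le1/64$. In a given step put $\eps=\sqrt{\ell/N}$. Then $g\ge3\eps$ and $e^{-\ell}\le\eta y^2$.

A discarded arm has $\hat\theta_i<\tilde\theta-3\eps$. Hence discarding an arm with $\gamma_i\le\eps$ requires one of two events:
\begin{equation}\label{eq:false}
\tilde\theta>\theta_1+\eps\qquad\text{or}\qquad\hat\theta_i<\theta_i-\eps .
\end{equation}
Their conditional probabilities are at most $e^{-m\ell}$ and $e^{-\ell}$. Taking $i=1$ and using $(*)$ gives
\begin{equation}\label{eq:e1}
P_k\le2\eta .
\end{equation}
We need two more bounds to sum over $k$. Let $M=M_k$ be the largest $i\le n$ with $2^k\gamma_i^2\le i$. It is nonincreasing in $k$. Call the arms $1,\dots,M$ \emph{close}.

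\medskip\noindent{\bf Many close arms.}
Suppose $M\ge2$. Before any output, at least $M/2$ close arms are discarded at stages $m>M/2$. At these stages $N<2T/M$, so $\gamma_M\le\eps$. The first event in \eqref{eq:false} has conditional probability at most $e^{-M}y$ there.

Let $Z$ count the occurrences of the second event in \eqref{eq:false}, over all steps and all close arms in $S$. Within a step these occurrences are conditionally independent. So the increment $Z'$ of that step satisfies
\[
\E[e^{Z'}\mid\text{past}]\le(1+(e-1)\eta y)^M\le e^{My/4}.
\]
Thus $\exp(Z-\frac M4\sum y)$, accumulated along the steps, is a supermartingale. It follows that $\P(Z\ge M/2)\le e^{-M/4}$, and
\begin{equation}\label{eq:e2}
P_k\le2e^{-M/4}.
\end{equation}
This holds trivially when $M=1$.

\medskip\noindent{\bf Epochs far from a change in $M_k$.}
Let $d=d_k$ be the largest integer in $[0,k)$ with $M_{k-d}=M_{k+d}$, and put $R=2^d$. We show that
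\begin{equation}\label{eq:e3}
P_k\le CM^3R^{-1/3}+3k^{-2}.
\end{equation}
We may assume $R\ge2M$. By the definition of $d$,
\[
\gamma_M^2\le\frac M{RT},\qquad\gamma_i^2>\frac{Ri}T\quad(i>M).
\]
So \eqref{eq:false} applies to close arms at every step, and $\gamma_M\le\gamma_i/2$ for $i>M$.

Consider a step with $m\ge4M$. Let $j=m/4+1>M$ and $\zeta=\gamma_j/4$, so that $N\zeta^2\ge Ry/64$. If fewer than $m/4$ arms are overestimated by $\zeta$ or more, then $q<\theta_j+\zeta$. A close arm with $\hat\theta_i>\theta_i-\zeta\ge\theta_j+\zeta$ is then kept. Combining this with \eqref{eq:false}, some close arm is discarded with conditional probability at most
\[
5M\min\{y^2,e^{-Ry/64}\}\le320MR^{-1/3}y .
\]
For the inequality, use the first term when $y\le R^{-1/3}$, and $e^{-v}\le1/v$ otherwise.

Now consider a step with $m<4M$, when $M<n$. Let $\zeta=\gamma_{M+1}/4$. Since $N\ge T/(4m^2)$, we have $N\zeta^2\ge R/(1024M)$ and $y\ge1/(16M)$. The close arms in $S$ have strictly larger estimates than the others, except with conditional probability at most $me^{-N\zeta^2}\le2^{16}M^3y/R$.

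By $(*)$, outside an event of probability $CM^3R^{-1/3}$, the set $S$ always contains $\min\{M,|S|\}$ close arms. If $M=1$, any output is then correct. If $M\ge2$, both arms at stage $2$ are close. By \eqref{eq:false}, each step ends that stage with conditional probability at most $3e^{-\ell}\le3k^{-2}y$. This proves \eqref{eq:e3}.

\medskip\noindent{\bf Summing over epochs.}
The epochs with a given $M_k$ form an interval, and $d_k$ is the distance to its nearest endpoint. So each pair $(M,d)$ occurs for at most two values of $k$. Combine \eqref{eq:e1}--\eqref{eq:e3} through the inequality
\[
\min\{x_1,x_2,x_3+x_4\}\le(x_1x_2x_3)^{1/3}+x_1^{1/3}x_4^{2/3}.
\]
This gives
\[
\sum_kP_k\le C\eta^{1/3}\Big(\sum_{M\ge1}\sum_{d\ge0}Me^{-M/12}2^{-d/9}+\sum_{k\ge1}k^{-4/3}\Big)\le\frac{C\delta}a ,
\]
which is at most $\delta$ for large $a$.
\end{proof}

\section{Proofs for Section~\ref{sec:var}}\label{app:var}

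\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Renumber the arms so that $g_1\le\dots\le g_n$, and put $g_i'=\min\{32g_i,1/16\}$ and $M=3K$. Partition the indices into at most $2M$ nonempty sets: the singletons $\{j\}$ and the progressions $\{j+M,j+2M,\dots\}$, for $1\le j\le M$.

Fix one such set $G$, and form a profile $\bar p$ as follows. For each $l\in G$ it has an arm with gap $g_l'$ and variance $\sigma_l^2/M$. It has one more arm, placed first, with gap $\min_{l\in G}g_l'$ and variance zero. Its other arms have gap $1/16$ and variance zero. For $i\in G$, let $\bar p(i)$ be its truncation at the gap $g_i'$.

We claim that $\bar p(i)$ is easier than every $p'$ in the definition of $\Phi(g_i)$. Fix $s\ge4$ and write $\eps=\eps_s$. If $\eps\le g_i'$, then $W_s(\bar p(i))=0$. Otherwise $\eps>32g_i$. Let $m\ge i$ be the number of indices $l$ with $32g_l<\eps$, and put $V=\sum_{l\le m}h_l(\eps)\ge m/\eps$. These arms have $\Delta_l<\eps_{s+4}$, so $W_s(p')\ge V/K>0$. Because the two smallest gaps of a profile are equal, positivity also gives $W_s(p')\ge2/\eps$. On the other hand,
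\[
W_s(\bar p(i))=\frac1\eps+\sum_{l\in G,\ l\le m}\frac{\max\{\sigma_l^2/M,\eps\}}{\eps^2}.
\]
If $G$ is a singleton, this is at most $\max\{2/\eps,2V/M\}$. If $G$ is a progression, the sum has between $1$ and $m/M$ terms, so the right side is at most $2m/(M\eps)+V/M\le V/K$. The claim follows.

By monotonicity, $\Phi(g_i)\le F(\bar p(i))$. The cost of arm $i$ in $\bar p$ is at least $h_i(g_i)/(1024M)$. Applying \eqref{eq:adm} to $\bar p$ therefore gives $\sum_{i\in G}h_i(g_i)\Phi(g_i)\le1024Mt$. Summing over the at most $2M$ sets completes the proof.
\end{proof}

\end{document}
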